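# Random projection as the privacy mechanism in kernel learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private kernel learners based on random projection are randomized twice: they project the data through Gaussian process paths, and then they add noise. We ask whether the noise can be dropped when the paths are kept secret. For the usual projected estimator it cannot, because the fitted function satisfies an exact equation from which a response can be reconstructed. We show that one secret scalar closes this leak. Multiply the penalty parameter $\lambda$ by a $\chi^2_M/M$ variable and make two deterministic adjustments to the penalty. The empirical risk minimizer over $M$ secret paths is then $(\epsilon,\delta)$-differentially private for every bounded kernel and every Lipschitz-smooth convex loss, with $\epsilon$ of order $\sqrt{M\log(1/\delta)}/(n\lambda)$. No noise is added to the data, the gradients or the output. The bound is dimension-free and sharp up to the logarithm. The estimator matches the known rates of the noisy algorithms. Under a source condition it improves on them and attains the exponent of the known minimax lower bound. The proof rests on an exact formula for the law of the projected estimator.

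## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) forces a learning algorithm to be random, and the randomness is normally supplied as additive noise. Kernel methods run on random features are random already. Lee, Park and Ahn (2025), henceforth LPA, take as features $M$ independent paths of the Gaussian process whose covariance is the kernel. They fit a ridge-penalized linear model to these features and privatize it by adding Gaussian noise to the sufficient statistics or to the objective. The randomness of the projection is paid for in their risk bounds, but it earns nothing in their privacy bounds.

Their tuning contains a coincidence. In their basic setting, with sample size $n$ and a small privacy parameter $\epsilon$, the penalty parameter is $\lambda\asymp\sqrt M/(n\epsilon)$. Heuristically, replacing the kernel by $M$ paths disturbs the gradient of the objective by about $\lambda/\sqrt M$ in each direction. This equals $1/(n\epsilon)$, the size of the noise they go on to add. So we ask: *if the paths are kept secret, is the projection itself a privacy mechanism?*

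In this paper, we answer the question in three parts.

1. The unmodified projected estimator is not private. In an infinite-dimensional reproducing kernel Hilbert space (RKHS), its laws on neighboring datasets can be mutually singular (Theorem 1).
2. A change to the penalty, involving a single random scalar of size $1+O_P(M^{-1/2})$, makes it private on all datasets. The privacy level is the one the coincidence suggests (Theorems 2 and 3).
3. The resulting estimator matches the rates of LPA (Theorem 4). Under source exponent $r$ and capacity exponent $\gamma$, its privacy cost is $(n\epsilon)^{-4r/(2r+1+\gamma)}$ up to a logarithm (Theorem 5). This is the exponent of LPA's lower bound, whereas their upper bound is $(n\epsilon)^{-4r/(4r+\gamma)}$.

As a byproduct, we obtain the exact finite-sample law of a convex M-estimator computed on Gaussian features (Lemma 1).

Section 2 sets up the problem, and Section 3 presents the algorithm and the privacy results. Sections 4 and 5 bound the excess risk, and Section 6 discusses limitations. Proofs are in the Appendix.

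### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, the $L^2(P_X)$ norm of a function and the operator norm of an operator. For an operator $A$, put $A_\lambda=A+\lambda I$. The derivatives of a loss $l(y,z)$ in $z$ are $l_z$ and $l_{zz}$. The risk is $\mathcal E(f)=\mathbb E\,l(Y,f(X))$, and $\mathcal E_n$ is its empirical version.

### 1.2 Related works

Blocki et al. (2012) showed that a Johnson–Lindenstrauss transform can itself be private. Their transform mixes the *records* of a well-conditioned data matrix; see Lev et al. (2026) for recent regression algorithms of this kind. Projections of the *features* have usually been followed by noise (Kenthapadi et al., 2013; Arora et al., 2022; LPA).

The closest work is that of Hu et al. (2026). They multiply a unit-norm query vector by a secret Wishart matrix and prove privacy when neighboring answers are aligned. Their bound on $\epsilon$ grows linearly with the ambient dimension. They also show that the matrix-valued version is not private. Their vector mechanism corresponds to a linear loss. In our problem, the vector being multiplied is the gradient at the solution, which depends on the projection, and the dimension is infinite. We know of no earlier dimension-free guarantee in which a projection of the features supplies the privacy.

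Two other sources of privacy are related. Cortild and Cartis (2026) perturb a finite-dimensional objective by a random quadratic, and Maciazek (2026) analyzes sampling from a Gaussian process posterior. Without privacy, regression on Gaussian process features was studied by Maillard and Munos (2012) and Jacot et al. (2020).

Our density formula is of Kac–Rice type (Azaïs and Wschebor, 2009). It plays the role of the change of variables in objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012). As in Redberg et al. (2023), we use the fact that the gradient of one record has a fixed direction. The risk analysis combines the operator approach of Rudi and Rosasco (2017) and LPA with localization (Bartlett et al., 2005).

## 2 Problem formulation

### 2.1 Kernel method

Let $k$ be a measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H_k$ and $k(x,x)\le\kappa^2$. The random projection of LPA is
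$$h_M(x)=M^{-1/2}\big(h(x,\omega_1),\dots,h(x,\omega_M)\big)^\top,$$
where the $h(\cdot,\omega_j)$ are independent draws from a jointly measurable version of $\mathcal{GP}(0,k)$. We do not assume that the paths are bounded.

**Assumption 1 (Loss).** For every $y$, the function $l(y,\cdot)$ is convex and twice continuously differentiable, with $|l_z|\le c_1$ and $l_{zz}\le c_2$.

This is the only assumption used for privacy. For the risk bounds, the records are i.i.d., $l(Y,0)$ is integrable, and $\mathcal E$ has a minimizer $f_{\mathcal H}$ over $\mathcal H_k$, which we take to have minimal norm. The excess risk of $f$ is $\mathcal E(f)-\mathcal E(f_{\mathcal H})$. Let $L$ be the integral operator of $k$ on $L^2(P_X)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$.

**Assumption 2 (Capacity).** For some $Q>0$ and $\gamma\in(0,1]$, we have $N(\lambda):=\operatorname{tr}(L_\lambda^{-1}L)\le Q\lambda^{-\gamma}$ for all $\lambda>0$.

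### 2.2 Privacy

Two datasets of size $n$ are neighbors if they differ in one record $(x_i,y_i)$. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(D)\in\mathcal S)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in\mathcal S)+\delta$$
for all neighbors $D,D'$ and all measurable $\mathcal S$. Function-valued outputs carry the $\sigma$-field generated by evaluations (Hall et al., 2013). An adversary may therefore evaluate the released predictor at infinitely many points.

## 3 DP kernel ERM from a secret random projection

For $\Lambda>0$ and $R\ge0$, consider
$$\hat\beta=\arg\min_{\beta\in\mathbb R^M}\ \frac1n\sum_{i=1}^n l\big(y_i,\beta^\top h_M(x_i)\big)+\frac\Lambda2(\|\beta\|+R)^2,\qquad \hat f=\hat\beta^\top h_M. \tag{1}$$
With $R=0$ and a fixed $\Lambda$, this is the estimator to which LPA add noise.

### 3.1 What the projected estimator reveals

**Theorem 1.** *Let $\mathcal H_k$ be infinite-dimensional, and let $l(y,\cdot)$ be convex and differentiable. Fix $M,\Lambda,R$ and the covariates $x_1,\dots,x_n$. There is a measurable functional $s(\cdot)$ such that, for all responses, almost surely*
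$$\frac1n\sum_{i=1}^n l_z\big(y_i,\hat f(x_i)\big)\hat f(x_i)+\Lambda\, s(\hat f)\big(R+s(\hat f)\big)=0. \tag{2}$$
*For the squared and logistic losses, $y_n$ is therefore determined by $\hat f$ and the rest of the data whenever $\hat f(x_n)\ne0$. For these losses and $R=0$, releasing $\hat f$ is not $(\epsilon,\delta)$-DP for any finite $\epsilon$ and any $\delta<1$.*

The functional $s(\hat f)$ reads $\|\hat\beta\|$ off the roughness of $\hat f$, as quadratic variation does for a multiple of Brownian motion.

### 3.2 The algorithm and its privacy analysis

Equation (2) can be hidden by making $\Lambda$ secret. Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of the matrix $(k(x_i,x_j)/n)_{i,j}$, followed by zeros. Put
$$t_D=\sum_{j>M/8}\hat\mu_j,\qquad \lambda_D=\max\{\lambda,\ c_2t_D/M\}. \tag{3}$$

> **Algorithm 1 (Secret projection).**
> *Input:* data $D$, kernel $k$, loss $l$, dimension $M$, parameters $\lambda>0$ and $R$.
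> 1. Draw $h_M$ and, independently, $\zeta\sim\chi^2_M/M$.
> 2. Solve (1) with $\Lambda=\zeta\lambda_D$.
> 3. Return $\hat f$. Keep $h_M$, $\zeta$ and $\lambda_D$ secret.

The floor $c_2t_D/M$ raises the penalty on datasets that $M$ features approximate poorly. It is inactive on every dataset if $\lambda M\ge c_2\kappa^2$.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let Assumption 1 hold, let $\epsilon,\delta\in(0,1]$ and $R>0$, and suppose that*
$$M\ge C_0\log\frac2\delta,\qquad n\lambda\epsilon\ge C_0\left(\frac{c_1\kappa}{R}\sqrt{M\log\frac2\delta}+c_2\kappa^2\right). \tag{4}$$
*Then Algorithm 1 is $(\epsilon,\delta)$-DP, even if $\hat\beta$ is released together with $\hat f$.*

The difficulty is the factor $\sqrt M$. The log-likelihood ratio between neighbors contains terms of order $M/(n\lambda R)$, which must cancel. We obtain the cancellation without computing it. We compare the data with artificial problems that are perturbed more strongly, and use the fact that every likelihood ratio has mean at most one.

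The next result shows that $R>0$ and the factor $\sqrt M/R$ are both needed.

**Theorem 3.** *Consider the logistic loss with labels $\pm1$. Let $k(x,x)=\kappa^2>0$ for some $x$, let $n$ be even, and let $M\ge1000$. If $R=0$, Algorithm 1 is not $(\epsilon,\delta)$-DP for any finite $\epsilon$ and $\delta<1$. If $0<\lambda R\le\kappa/4$ and it is $(\epsilon,\delta)$-DP with $\delta\le\epsilon\le1/10$, then*
$$n\lambda\epsilon\ge\frac{\kappa\sqrt M}{150R}.$$

Secrecy of the features is needed too. When $\hat\beta\neq0$, stationarity says that $\sum_i l_z(y_i,\hat f(x_i))h_M(x_i)$ is parallel to $\hat\beta$. These $M-1$ equations do not involve $\Lambda$, and anyone who knows the features and coefficients can test them. Random Fourier features cannot be hidden in this way, since a trigonometric sum displays its frequencies, phases and amplitudes.

## 4 Excess risk analysis with Lipschitz-smooth loss

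Put $n_\epsilon=n\epsilon/\sqrt{\log(2/\delta)}$. In Sections 4 and 5, we assume that the chosen $\lambda$ satisfies $\lambda\le1$ and $\lambda^{-\gamma}\ge\log(2/\delta)$. This holds for large $n$ when $n\epsilon$ and $1/\delta$ are positive powers of $n$.

Below, a quantity is $O_P(a)$ if, for each $t\in(0,1)$, it is at most $Ca$ with probability at least $1-t$ whenever $\lambda\le\lambda_0$. Here $C$ and $\lambda_0$ depend only on $t$ and the constants in the hypotheses. The tuning constants $C_1,C_2$ depend only on $Q,c_1,c_2,\kappa$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\|f_{\mathcal H}\|_{\mathcal H_k}\le B$. Take*
$$R=1,\qquad\lambda=n^{-1/2}\vee C_1n_\epsilon^{-2/(2+\gamma)},\qquad M=\lceil C_2\lambda^{-\gamma}\rceil.$$
*Then Algorithm 1 is $(\epsilon,\delta)$-DP, and its excess risk is $O_P\big(n^{-1/2}+n_\epsilon^{-2/(2+\gamma)}\big)$.*

This is the rate that LPA (Theorem 7) obtain by projection followed by objective perturbation.

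## 5 Faster rates under source and curvature conditions

**Assumption 3 (Source).** $f_{\mathcal H}=L^rg$ for some $r\in[1/2,1]$ and $\|g\|\le B$.

**Assumption 4 (Curvature).** For some $\mu>0$, almost surely $l_{zz}(Y,f_{\mathcal H}(X)+a)\ge\mu$ for all $|a|\le1$.

The logistic loss satisfies Assumption 4 because $f_{\mathcal H}$ is bounded.

**Theorem 5.** *Let Assumptions 1–4 hold. For any $R\ge\lambda^{r-1/2}$, Algorithm 1 with*
$$\lambda=n^{-\frac1{2r+\gamma}}\vee C_1n_\epsilon^{-\frac2{2r+1+\gamma}},\qquad M=\lceil C_2R^2\lambda^{1-2r-\gamma}\rceil$$
*is $(\epsilon,\delta)$-DP. Moreover:*

*(i) If $R$ is within a constant factor of $\|f_{\mathcal H}\|_{\mathcal H_k}+\lambda^{r-1/2}$, then the excess risk and $\|\hat f-f_{\mathcal H}\|^2$ are both*
$$O_P\Big(n^{-\frac{2r}{2r+\gamma}}+n_\epsilon^{-\frac{4r}{2r+1+\gamma}}\Big).$$

*(ii) Let $\hat f_\lambda$ minimize $\mathcal E_n(f)+\frac\lambda2\|f\|_{\mathcal H_k}^2$ on a second sample of size $n$, and let $\xi$ be a Laplace variable with scale $2c_1\kappa/(n\lambda\epsilon)$. With*
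$$R=\lambda^{r-1/2}\vee\big(\|\hat f_\lambda\|_{\mathcal H_k}+\xi\big),$$
*the procedure is $(\epsilon,\delta)$-DP for all $2n$ records, and the bounds in (i) hold.*

The choice $R=1$ is covered by (i) if $r=1/2$ or if $\|f_{\mathcal H}\|_{\mathcal H_k}$ is bounded below. Part (ii) uses one more random scalar to cover the whole class.

The theorem also applies to least squares with bounded responses. Let $f_{\mathcal H}$ be the least squares minimizer, so that $|Y-f_{\mathcal H}(X)|\le\bar y$ for a constant $\bar y$. Choose $l$ satisfying Assumption 1 and equal to $(y-z)^2$ when $|y-z|\le\bar y+1$. The first-order condition at $f_{\mathcal H}$ is unchanged, so $f_{\mathcal H}$ also minimizes the $l$-risk. Assumption 4 holds with $\mu=2$, and the excess squared risk equals $\|\hat f-f_{\mathcal H}\|^2$.

For the squared loss, $\gamma<1$ and $\delta=o(1/n)$, LPA (Theorem 13) give the minimax lower bound
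$$n^{-\frac{2r}{2r+\gamma}}+\Big((n\epsilon)^{-\frac{4r}{2r+1+\gamma}-\eta}\wedge1\Big)$$
for every $\eta>0$. Their construction uses bounded responses and a kernel depending on $\eta$. Theorem 5 attains these exponents for all $r\in[1/2,1]$, while their Theorem 11 does so only at $r=1/2$. Their upper bound does allow unbounded responses and has an explicit dependence on $t$, which we do not track.

## 6 Discussion

A Gaussian process projection can reduce the dimension and protect the data at once. Fewer features give more privacy, and the number of features used for a given accuracy yields the privacy level that the lower bound permits.

Our results have several limitations. The constant $C_0$ is not optimized, and we make no claim about practical performance. The minimizer must be exact, and each draw of $(h_M,\zeta)$ supports one fit. Theorems 1 and 3 show that neither the secret scalar nor the shift $R$ can simply be removed, but we do not know whether the floor in (3) is necessary. Finally, we do not address the $O(n^3)$ cost of sampling the paths, or the refined rates under an embedding property that LPA leave open.

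## Appendix A. Proofs

### A.1 Reduction to finite dimensions

Fix the covariates of the one or two datasets under consideration. Let $e_1,\dots,e_d$ be an orthonormal basis for the span of their kernel sections. We may assume $d\ge1$, since otherwise $\hat\beta=0$. Put $\phi(x)=(e_m(x))_{m\le d}$ and $\phi_i=\phi(x_i)$, so that $\|\phi_i\|\le\kappa$.

For a finite sum $e=\sum_ja_jk(t_j,\cdot)$, fix that representation and write $[e,f]=\sum_ja_jf(t_j)$. If $h\sim\mathcal{GP}(0,k)$, then $\operatorname{Cov}([e,h],[e',h])=\langle e,e'\rangle_{\mathcal H_k}$. Hence the $d\times M$ matrix $Z$ with rows $[e_m,h_M]^\top$ has i.i.d. $N(0,1/M)$ entries. Moreover,
$$h_M=Z^\top\phi+h_M^\perp,$$
where $h_M^\perp$ is independent of $Z$ and vanishes almost surely at the fixed covariates.

Put $F(\theta)=\frac1n\sum_il(y_i,\langle\phi_i,\theta\rangle)$. Then $\hat\beta$ minimizes the strongly convex function
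$$J(\beta)=F(Z\beta)+\tfrac\Lambda2(\|\beta\|+R)^2.$$
With $\hat\theta=Z\hat\beta$, we have $\hat f=\langle\hat\theta,\phi\rangle+\hat\beta^\top h_M^\perp$. Thus $(\hat\beta,\hat f)$ is a randomized post-processing of $(\hat\beta,\hat\theta)$, and the post-processing is the same for both datasets.

Write $s=\|\hat\beta\|$, $u=\hat\beta/s$ and $v=\nabla F(\hat\theta)$. The optimality conditions are
$$\hat\beta=0\iff\|Z^\top\nabla F(0)\|\le\Lambda R, \tag{5}$$
$$Z^\top v=-\rho u\quad\text{with }\rho=\Lambda(R+s),\quad\text{if }\hat\beta\ne0. \tag{6}$$
In particular, (6) gives $\langle v,\hat\theta\rangle=-\rho s$.

### A.2 Proof of Theorem 1

By Gram–Schmidt, extend $e_1,\dots,e_d$ to an infinite orthonormal sequence of finite sums of kernel sections. Given $Z$, the variables $[e_j,\hat f]$ with $j>d$ are i.i.d. $N(0,\|\hat\beta\|^2/M)$. Define
$$s(f)^2=\limsup_{m\to\infty}\frac Mm\sum_{j\le m}[e_j,f]^2.$$
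The strong law gives $s(\hat f)=\|\hat\beta\|$ almost surely. Equation (2) is then $\langle v,\hat\theta\rangle=-\rho s$, and it is trivial if $\hat\beta=0$.

For the squared and logistic losses, $y\mapsto l_z(y,z)$ is injective for each $z$. So (2) holds for at most one value of $y_n$ when $\hat f(x_n)\neq0$.

Now let $R=0$. Take all $x_i=x$ with $k(x,x)>0$, and take responses with $\sum_il_z(y_i,0)\ne0$. By (5), $\hat\beta\ne0$ almost surely, and then (2) forces $\hat f(x)\ne0$. The set of functions that satisfy (2) and do not vanish at $x$ has probability one under this dataset. It has probability zero after $y_n$ is changed. ∎

### A.3 Proof of Theorem 2

Let $D,D'$ differ in their last record, and write $\phi_n'=\phi(x_n')$. In this subsection, $C$ denotes universal constants that do not depend on $C_0$. Put
$$\nu=\log\frac{20}\delta,\quad\rho_0=\frac{\lambda R}4,\quad\sigma=\frac{c_2\kappa^2}{n\lambda},\quad\eta_1=\sqrt{\frac\nu M},\quad\eta_2=\frac{2c_1\kappa}{n\rho_0}.$$
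Since $\nu\le5\log(2/\delta)$, condition (4) gives
$$\eta_1^2\le5/C_0,\qquad\eta_2\sqrt{M\nu}+\sigma\le C\epsilon/C_0. \tag{7}$$
We may therefore assume $\eta_1,\eta_2,\sigma\le10^{-3}$.

Let $\hat\Sigma=\frac1n\sum_i\phi_i\phi_i^\top$, whose nonzero eigenvalues are the nonzero $\hat\mu_j$. The number $t_D$ is the minimum of $\operatorname{tr}((I-\Pi)\hat\Sigma)$ over orthogonal projections $\Pi$ of rank at most $M/8$. Hence $|t_D-t_{D'}|\le\kappa^2/n$, and
$$|\log(\lambda_{D'}/\lambda_D)|\le\sigma/M. \tag{8}$$

We state three lemmas, deduce the theorem, and then prove the lemmas.

**The law of the estimator.** A *problem* is a pair $(F,\bar\lambda)$, where $F$ is any convex $C^2$ function on $\mathbb R^d$ and $\bar\lambda>0$. Its solution $\hat\beta$ minimizes $J$ with $\Lambda=\zeta\bar\lambda$. The density of $\Lambda$ is
$$p_{\bar\lambda}(x)=c_M\bar\lambda^{-M/2}x^{M/2-1}e^{-Mx/(2\bar\lambda)},\qquad x>0.$$
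At $\beta=su\ne0$, the Hessian of $J$ is
$$A(\beta,Z,\Lambda)=Z^\top\nabla^2F(Z\beta)Z+\Omega,\qquad\Omega=\Lambda\Big(uu^\top+\frac{R+s}s(I-uu^\top)\Big).$$

**Lemma 1.** *For $\beta\neq0$ and $\theta\in\mathbb R^d$, put $s=\|\beta\|$, $u=\beta/s$, $v=\nabla F(\theta)$, $\rho=-\langle v,\theta\rangle/s$ and $\Lambda_*=\rho/(R+s)$. When $\rho>0$, put $\bar v=v/\|v\|$, and let $W$ have the law of $(I-\bar v\bar v^\top)Z(I-uu^\top)$. Let $g_s$ be the $N(0,s^2I_d/M)$ density. Then, for every Borel $\Phi\ge0$,*
$$\mathbb E[\Phi(\hat\beta,Z,\Lambda);\hat\beta\ne0]=\iint_{\rho>0}g_s(\theta)\frac{p_{\bar\lambda}(\Lambda_*)}{R+s}\Big(\frac M{2\pi\|v\|^2}\Big)^{\frac{M-1}2}\mathbb E_W\Big[(\Phi\det A)\Big(\beta,\frac{\theta u^\top}s+W,\Lambda_*\Big)\Big]\,d\theta\,d\beta.$$

**Comparing two problems.** From now on, $(F,\lambda_D)$ is the problem of $D$, and $\mathbb P,\mathbb E$ refer to it. Let $(F',\lambda')$ be another problem, with law $\mathbb P'$. For an outcome of the first problem with $\hat\beta\ne0$, put
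$$v'=\nabla F'(\hat\theta),\qquad\Lambda'=-\frac{\langle v',\hat\theta\rangle}{s(R+s)}.$$
Suppose that $\Lambda'>0$ and $\langle v,v'\rangle>0$. Let $U$ be the rotation in the plane of $v,v'$ that takes $v/\|v\|$ to $v'/\|v'\|$, with $U=I$ if these are equal. Define
$$Z'=Zuu^\top+UZ(I-uu^\top),\qquad \Gamma=\frac{p_{\lambda'}(\Lambda')}{p_{\lambda_D}(\Lambda)}\Big(\frac{\|v\|}{\|v'\|}\Big)^{M-1}\frac{\det A'}{\det A}.$$
Here $A$ is the Hessian of the first problem at $(\hat\beta,Z,\Lambda)$, and $A'$ is that of the second at $(\hat\beta,Z',\Lambda')$. In all other cases put $\Gamma=0$.

For fixed $(\beta,\theta)$, the rotation $U$ maps $v^\perp$ isometrically onto $v'^\perp$. It therefore carries the law of $W$ in the first problem to its law in the second. Applying Lemma 1 to both problems gives, for every Borel set $\mathcal S$,
$$\mathbb E\big[\Gamma;(\hat\beta,\hat\theta)\in\mathcal S,\hat\beta\ne0\big]\le\mathbb P'\big((\hat\beta,\hat\theta)\in\mathcal S,\hat\beta\ne0\big). \tag{9}$$

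**Lemma 2.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le7e^{-\nu}$ on which:*

*(a) $|\zeta-1|\le4\eta_1$;*

*(b) $\|Z^\top\phi_n\|\le2\kappa$ and $\|Z^\top\phi_n'\|\le2\kappa$;*

*(c) $\|v\|\ge\rho_0$ if $\hat\beta\ne0$;*

*(d) for each unit $w\in\mathbb R^d$, there is $b\in\mathbb R^M$ with $\|b\|\le4$ and $c_2\|\hat\Sigma^{1/2}(w-Zb)\|^2\le961\lambda_D$.*

**Lemma 3.** *There is a random vector $T\in\mathbb R^d$, defined from the first problem alone, with the following property. At an outcome in $\mathcal G\cap\{\hat\beta\ne0\}$, suppose that a second problem satisfies, with $\Delta=v'-v$ and $\eta\le10^{-3}$,*
$$\|\Delta\|\le\eta\rho_0,\qquad\|Z^\top\Delta\|\le2\eta\rho_0,$$
$$\nabla^2F'(\hat\theta)\succeq\nabla^2F(\hat\theta)-\frac{c_2}n\phi_n\phi_n^\top,\qquad\Big|\log\frac{\lambda'}{\lambda_D}\Big|\le\frac\sigma M.$$
*Then $\log\Gamma\ge\langle T,\Delta\rangle-C(M\eta^2+\eta+\sigma)$.*

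**Step 1: bounding $T$.** For $e\in\{\pm\phi_n/\kappa,\pm\phi_n'/\kappa\}$, consider the artificial problem
$$F'=F+\eta_1\rho_0\langle e,\cdot\rangle,\qquad\lambda'=\lambda_D.$$
By (9) and Markov's inequality, its ratio $\Gamma$ exceeds $e^\nu$ with probability at most $e^{-\nu}$. Remove these four events from $\mathcal G$, and call the result $\mathcal G_1$. Then $\mathbb P(\mathcal G_1^c)\le11e^{-\nu}\le\delta$.

Lemma 3 applies to each artificial problem with $\eta=\eta_1$, and $M\eta_1^2=\nu$. On $\mathcal G_1\cap\{\hat\beta\ne0\}$, it gives $\eta_1\rho_0\langle T,e\rangle\le C\nu$. Therefore
$$|\langle T,\phi_n\rangle|\vee|\langle T,\phi_n'\rangle|\le C\kappa\sqrt{M\nu}/\rho_0. \tag{10}$$

**Step 2: nonzero outputs.** Now let $(F',\lambda')$ be the problem of $D'$. Then $\Delta$ is a combination of $\phi_n$ and $\phi_n'$ with coefficients at most $c_1/n$ in absolute value. By Lemma 2(b) and (8), Lemma 3 applies with $\eta=\eta_2$. On $\mathcal G_1\cap\{\hat\beta\ne0\}$, (10) and (7) give
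$$\log\Gamma\ge-C\big(\eta_2\sqrt{M\nu}+M\eta_2^2+\eta_2+\sigma\big)\ge-\epsilon$$
for large $C_0$. By (9),
$$\mathbb P\big((\hat\beta,\hat\theta)\in\mathcal S,\hat\beta\ne0,\mathcal G_1\big)\le e^\epsilon\,\mathbb P'\big((\hat\beta,\hat\theta)\in\mathcal S,\hat\beta\ne0\big). \tag{11}$$

**Step 3: the zero output.** By (5), $\hat\beta=0$ exactly when
$$\zeta\ge z(Z):=\|Z^\top\nabla F(0)\|/(\lambda_DR).$$
Define $z'(Z)$ likewise for $D'$. On $\mathcal G\cap\{\hat\beta=0\}$, Lemma 2(a,b) and (8) give
$$z'\le e^{\sigma/M}(z+\eta_2/2)\le\zeta+\tau,\qquad\tau:=\eta_2+2\sigma/M.$$
The density $p_1$ of $\zeta$ satisfies, for $x\ge1/2$,
$$-(\log p_1)'(x)=\frac M2\Big(1-\frac1x\Big)+\frac1x\le\frac M2(x-1)+2.$$
So, for $|x-1|\le4\eta_1$ and large $C_0$, (7) yields
$$\log\frac{p_1(x)}{p_1(x+\tau)}\le\tau\Big(2\sqrt{M\nu}+\frac{M\tau}2+2\Big)\le\epsilon.$$
Conditioning on $Z$ and shifting $\zeta$ by $\tau$ gives $\mathbb P(\hat\beta=0,\mathcal G)\le e^\epsilon\mathbb P'(\hat\beta=0)$.

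Together with (11) and $\mathbb P(\mathcal G_1^c)\le\delta$, this proves the DP inequality for $(\hat\beta,\hat\theta)$. Section A.1 transfers it to $(\hat\beta,\hat f)$. ∎

#### A.3.1 Proof of Lemma 1

It suffices to treat continuous $\Phi$ with compact support in $(\mathbb R^M\setminus\{0\})\times\mathbb R^{d\times M}\times(0,\infty)$, extended by zero to $\beta=0$.

Fix $(Z,\Lambda)$, and let $\beta_y$ minimize $J(\beta)-\langle y,\beta\rangle$. By strong convexity, $\beta_y$ is continuous in $y$, and $\nabla J$ is a $C^1$ diffeomorphism from $\mathbb R^M\setminus\{0\}$ onto $\{y:\beta_y\ne0\}$. Let $\psi_j$ be probability densities on $\mathbb R^M$ whose supports shrink to $0$. A change of variables gives
$$\int\Phi(\beta_y,Z,\Lambda)\psi_j(y)\,dy=\int(\Phi\det A)(\beta,Z,\Lambda)\,\psi_j(\nabla J(\beta))\,d\beta.$$
The expectation of the left side tends to $\mathbb E[\Phi(\hat\beta,Z,\Lambda);\hat\beta\neq0]$.

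On the right side, take the expectation for fixed $\beta$ and condition on $\theta=Z\beta$, which has density $g_s$. If $v\ne0$, then
$$Z=\theta u^\top/s+\bar v\xi^\top+W,$$
where $\xi\sim N(0,(I-uu^\top)/M)$, $W$ and $\Lambda$ are conditionally independent. In these coordinates,
$$\nabla J(\beta)=\|v\|\xi+\big(\Lambda(R+s)-\rho\big)u.$$
The substitution $(\xi,\Lambda)\mapsto y=\nabla J(\beta)$ has Jacobian $\|v\|^{M-1}(R+s)$. At $y=0$, we have $\xi=0$ and $\Lambda=\Lambda_*$. The joint density of $(\xi,\Lambda)$ at this point is $(M/2\pi)^{(M-1)/2}p_{\bar\lambda}(\Lambda_*)$.

It remains to pass to the limit. On the support of $\Phi$, the quantity $\Lambda(R+s)$ is bounded below and $\|Z\|$ is bounded above. For small $y$, both $\rho=\Lambda(R+s)-\langle y,u\rangle$ and $\|v\|\ge\rho/\|Z\|$ are therefore bounded below. In particular, points with $v=0$ do not contribute. The transformed integrand is bounded, is continuous in $y$, and vanishes outside a bounded set of $(\beta,\theta)$. Dominated convergence gives the formula. ∎

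#### A.3.2 Proof of Lemma 2

Part (a) fails with probability at most $2e^{-\nu}$, by the chi-square bounds of Laurent and Massart (2000). For fixed $w$, Gaussian concentration gives
$$\mathbb P(\|Z^\top w\|>2\|w\|)\le e^{-M/2}.$$
We apply this to $\phi_n$ and $\phi_n'$, which gives (b), and to the vector $v_0$ defined next.

For (c), put $\lambda_1=\lambda/4$, and let $\theta_0$ minimize $F(\theta)+\frac{\lambda_1}2(\|\theta\|+R)^2$. The quantities $s_0=\|\theta_0\|$ and $v_0=\nabla F(\theta_0)$ are deterministic. Optimality gives
$$\langle v_0,\theta_0\rangle=-\lambda_1(R+s_0)s_0,\qquad\|v_0\|\le\lambda_1(R+s_0).$$
By convexity, $\langle v-v_0,\hat\theta-\theta_0\rangle\ge0$. We also have $\langle v,\hat\theta\rangle=-\rho s$, $|\langle v_0,\hat\theta\rangle|\le2\|v_0\|s$ and, by (a), $\rho\ge2\lambda_1(R+s)$. Expanding the inner product gives
$$\begin{aligned}\|v\|s_0&\ge\rho s+\lambda_1(R+s_0)s_0-2\lambda_1(R+s_0)s\\&\ge\lambda_1\big(Rs_0+s^2+(s-s_0)^2\big).\end{aligned}$$
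If $s>0$, this forces $s_0>0$ and $\|v\|\ge\lambda_1R=\rho_0$.

Part (d) follows the range-finder argument of Halko et al. (2011). Let $m=\lfloor M/4\rfloor$, and let $\Pi$ project onto the top $\min(m,d)$ eigenvectors of $\hat\Sigma$. At least $M/8$ integers lie in $(M/8,m+1]$, so $\hat\mu_{m+1}\le8t_D/M$. We use two standard facts about Gaussian matrices (Davidson and Szarek, 2001; Halko et al., 2011, Section 10).

- Except with probability $e^{-M/32}$, the smallest singular value of $\Pi Z$, as a map onto the range of $\Pi$, is at least $1-\sqrt{m/M}-1/4\ge1/4$.
- For a fixed matrix $V$, we have $\|VZ\|\le\|V\|_F/\sqrt M+2\|V\|$ except with probability $e^{-M/2}$.

With $V=\hat\Sigma^{1/2}(I-\Pi)$, we get $\|V\|\le3\sqrt{t_D/M}$ and $\|VZ\|\le7\sqrt{t_D/M}$. Choose $b$ with $\Pi Zb=\Pi w$ and $\|b\|\le4$. Then
$$\|\hat\Sigma^{1/2}(w-Zb)\|=\|V(w-Zb)\|\le31\sqrt{t_D/M},$$
and (d) follows from (3). Since $M\ge32\nu$, the failure probabilities sum to at most $7e^{-\nu}$. ∎

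#### A.3.3 Proof of Lemma 3

Write $H=\nabla^2F(\hat\theta)\preceq c_2\hat\Sigma$. We have $\Lambda'=(1+a)\Lambda$ with
$$a=-\langle Zu,\Delta\rangle/\rho.$$
Since $\rho\ge2\rho_0$, we have $|a|\le\eta$, and thus $\Lambda'\ge\lambda_D/4$. Also, $\|\Delta\|\le\eta\|v\|$ gives $\langle v,v'\rangle>0$. So $\Gamma$ is given by its formula. We bound its factors, using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.

*The density ratio.* The derivative of $\log p_{\bar\lambda}(\Lambda')$ in $\log\bar\lambda$ is $\frac M2(\Lambda'/\bar\lambda-1)$. For $\bar\lambda$ between $\lambda_D$ and $\lambda'$, this is at most $M/2$ in absolute value. Hence
$$\log\frac{p_{\lambda'}(\Lambda')}{p_{\lambda_D}(\Lambda)}\ge\Big(\frac M2-1-\frac{M\zeta}2\Big)a-\frac{M\eta^2}2-\frac\sigma2. \tag{12}$$

*The gradient ratio.* Since $\log(1+x)\le x$,
$$(M-1)\log\frac{\|v\|}{\|v'\|}\ge-(M-1)\frac{\langle v,\Delta\rangle}{\|v\|^2}-\frac{M\eta^2}2. \tag{13}$$

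*The determinant ratio.* Put $\Omega'=(1+a)\Omega$. We pass from $A$ to $A'$ through
$$A_1=Z^\top HZ+\Omega',\qquad A_2=Z'^\top HZ'+\Omega'.$$
The eigenvalues of $A^{-1}\Omega$ lie in $(0,1]$, so
$$\log\frac{\det A_1}{\det A}\ge a\operatorname{tr}(A^{-1}\Omega)-M\eta^2. \tag{14}$$

We next claim that $Z'=Z+w\xi^\top$, where $\|w\|=1$, $\xi\perp u$ and $\|\xi\|\le4\eta$. This is trivial if $U=I$. Otherwise, let $\alpha\in(0,\pi/2)$ be the angle between $v$ and $v'$. Let $e$ be the unit vector along the part of $\Delta$ orthogonal to $v$; that part has length $\|v'\|\sin\alpha$. By (6), the matrix $W=Z(I-uu^\top)$ satisfies $W^\top v=0$. Therefore $Z'-Z=(Ue-e)(W^\top e)^\top$, and
$$\|Ue-e\|\,\|W^\top e\|=2\sin\frac\alpha2\cdot\frac{\|W^\top\Delta\|}{\|v'\|\sin\alpha}\le\frac{2\eta\rho_0}{(1-\eta)\rho_0\cos(\alpha/2)}\le4\eta.$$
This proves the claim.

For matrices $P,P'$ of the same shape, the Cauchy–Binet formula and the Cauchy–Schwarz inequality give
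$$\det(P^\top P')^2\le\det(P^\top P)\det(P'^\top P').$$
Let $P$ stack $H^{1/2}Z$ on $\Omega'^{1/2}$, and let $P'$ stack $H^{1/2}Z'$ on $\Omega'^{1/2}$. Then $P^\top P'=A_1+Z^\top Hw\xi^\top$, so
$$\det A_2\ge(1+\langle\xi,b_1\rangle)^2\det A_1,\qquad b_1=A_1^{-1}Z^\top Hw.$$
The vector $b_1$ minimizes $\|H^{1/2}(w-Zb)\|^2+b^\top\Omega'b$. On $u^\perp$, the matrix $\Omega'$ acts as multiplication by $\omega=\|\Omega'\|\ge\lambda_D/4$. Comparing $b_1$ with the vector in Lemma 2(d) gives
$$\omega\|(I-uu^\top)b_1\|^2\le961\lambda_D+16\omega\le63^2\omega.$$
Since $\xi\perp u$, we get $|\langle\xi,b_1\rangle|\le252\eta$, and hence
$$\log(\det A_2/\det A_1)\ge-C\eta. \tag{15}$$

Finally, $A'\succeq A_2-\frac{c_2}nZ'^\top\phi_n\phi_n^\top Z'$, where $\|Z'^\top\phi_n\|\le3\kappa$ and $A_2\succeq\frac\lambda4I$. Therefore
$$\log(\det A'/\det A_2)\ge\log(1-36\sigma)\ge-C\sigma. \tag{16}$$
Adding (12)–(16) proves the lemma, with
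$$T=-(M-1)\frac v{\|v\|^2}-\Big(\frac M2-1-\frac{M\zeta}2+\operatorname{tr}(A^{-1}\Omega)\Big)\frac{Zu}\rho.\qquad∎$$

### A.4 Proof of Theorem 3

For $0\le j\le n/2$, let $D_j$ consist of $n$ copies of $x$, of which $n/2+j$ have label $+1$. Then $\lambda_{D_j}=\lambda$ and $\|\nabla F(0)\|=j\kappa/n$. By (6), $\hat f(x)=0$ exactly when $\hat\beta=0$. By (5), this event has probability
$$\pi_j=\mathbb P\big(\lambda R\,\zeta/\sqrt{\zeta'}\ge j\kappa/n\big),$$
where $\zeta'$ is an independent copy of $\zeta$. If $R=0$, then $\pi_0=1$ and $\pi_1=0$, which proves the first assertion.

Let $0<\lambda R\le\kappa/4$. By Chebyshev's inequality, both $\zeta$ and $\zeta'$ lie within $\sqrt{40/M}$ of $1$ with probability at least $0.9$. On that event, $|\zeta/\sqrt{\zeta'}-1|<13/\sqrt M$. So $\pi_j$ falls from at least $0.9$ to at most $0.1$ within $26n\lambda R/(\kappa\sqrt M)+2$ steps. By privacy, each step lowers it by at most $e^\epsilon-1+\delta\le2.1\epsilon$. Therefore
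$$0.8\le54.6\,\frac{n\lambda\epsilon R}{\kappa\sqrt M}+0.42,$$
which gives the claim. ∎

### A.5 Proofs of Theorems 4 and 5

We treat the two theorems together. For Theorem 4, put $r=1/2$ and $\iota=0$; for Theorem 5, put $\iota=1$. Write $f=f_{\mathcal H}$. In Theorem 4, Assumption 3 and the condition on $R$ in Theorem 5(i) hold automatically.

**Privacy.** Take $C_2\ge C_0\vee1$. Since $R\ge\lambda^{r-1/2}$,
$$M\ge C_2\lambda^{-\gamma}\ge C_0\log(2/\delta),\qquad\sqrt M/R\le\sqrt{2C_2}\,\lambda^{(1-2r-\gamma)/2}.$$
For $C_1\ge1$, the choice of $\lambda$ gives $n_\epsilon\lambda\ge C_1\lambda^{(1-2r-\gamma)/2}\ge C_1$. So (4) holds when $C_1$ is large.

In the rest of the proof, $c,C>0$ may depend on $t$ and on the constants in the hypotheses. They do not depend on the number $K$ introduced in Step 3.

**Step 1: a typical event.** Let $S\beta=\beta^\top h_M\in L^2(P_X)$, $L_M=SS^*$ and $q_0=L_\lambda^{-1}f$. Put
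$$\tau_M=\mathbb E_X\big[\|h_M(X)\|^2;\ \|h_M(X)\|>2\kappa\big].$$
For large $C_2$ and small $\lambda$, the following hold together with probability at least $1-t/2$:
$$\tfrac12L_\lambda\preceq L_{M,\lambda}\preceq\tfrac32L_\lambda, \tag{17}$$
$$\operatorname{tr}L_M\le C,\qquad\operatorname{tr}(L_\lambda^{-1}L_M)\le CN(\lambda),\qquad\tau_M\le C\lambda^{2r}, \tag{18}$$
$$\|L_\lambda^{-1/2}(L-L_M)q_0\|^2\le C\lambda^{2r-1},\qquad\lambda/2\le\Lambda\le C\lambda. \tag{19}$$

For (17), we use Corollary 2 of Koltchinskii and Lounici (2017). It implies that, for $M$ i.i.d. centered Gaussian vectors with covariance $\Sigma\preceq I$ and for $x\ge1$, the sample covariance is within a universal multiple of $\sqrt a\vee a$ of $\Sigma$ in operator norm, with probability at least $1-e^{-x}$. Here $a=(\operatorname{tr}\Sigma+x)/M$. Apply this to the vectors $L_\lambda^{-1/2}h(\cdot,\omega_j)$, for which $\operatorname{tr}\Sigma=N(\lambda)\le QM/C_2$.

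The bounds in (18) follow from Markov's inequality. Indeed, $\mathbb EL_M=L$, while Cauchy–Schwarz gives $\mathbb E\tau_M\le\sqrt3\kappa^2e^{-M/4}$, and $M\ge\lambda^{-\gamma}$.

For the first bound in (19), Gaussian fourth moments give
$$\mathbb E\|L_\lambda^{-1/2}(L-L_M)q_0\|^2\le\frac{3N(\lambda)\langle q_0,Lq_0\rangle}M\le\frac{3N(\lambda)\|f\|_{\mathcal H_k}^2}M\le C\lambda^{2r-1}.$$
For the second, take $C_2\ge16Q$. At most $2N(\lambda)\le M/8$ eigenvalues $\mu_j$ are at least $\lambda$. Using the top population eigenspace in the variational formula for $t_D$, we get
$$\mathbb Et_D\le\sum_{j>M/8}\mu_j\le2\lambda N(\lambda)\le\lambda M/8.$$
Markov's inequality and the concentration of $\zeta$ complete the proof of (19).

**Step 2: a comparison vector.** Put $q=L_{M,\lambda}^{-1}f$ and $\beta_*=S^*q$. The source condition gives $\lambda\|q_0\|\le B\lambda^r$. Since $q-q_0=L_{M,\lambda}^{-1}(L-L_M)q_0$, (17) and (19) give
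$$\|f-S\beta_*\|=\lambda\|q\|\le C\lambda^r. \tag{20}$$
Moreover, $\|\beta_*\|^2=\langle f,L_{M,\lambda}^{-1}f\rangle-\lambda\|q\|^2$, and the source condition gives
$$0\le\|f\|_{\mathcal H_k}^2-\langle f,L_\lambda^{-1}f\rangle\le B^2\lambda^{2r-1}.$$
By (17) and (20),
$$\|\beta_*\|+\lambda^{r-1/2}\asymp\|f\|_{\mathcal H_k}+\lambda^{r-1/2}. \tag{21}$$
In particular, $\|\beta_*\|\le C$. Also, either $R\le C\lambda^{r-1/2}$ or $R\le C\|\beta_*\|$.

The function $\psi(x)=\mathbb E[l_z(Y,f(X))\mid X=x]$ is orthogonal to $\mathcal H_k$ in $L^2(P_X)$, because $f$ minimizes the risk. Hence $\mathbb E\|S^*\psi\|^2=\langle\psi,L\psi\rangle=0$. So the linear term in the Taylor expansion of
$$G(\beta):=\mathcal E(S\beta)-\mathcal E(f)$$
around $f$ vanishes almost surely. Writing $\Delta_\beta=S\beta-f$, we obtain
$$\frac{\iota\mu}2\,\mathbb E_X\min\{\Delta_\beta^2,|\Delta_\beta|\}\le G(\beta)\le\frac{c_2}2\|\Delta_\beta\|^2. \tag{22}$$
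The lower bound uses convexity and, when $\iota=1$, Assumption 4. By (20), $G(\beta_*)\le C\lambda^{2r}$.

**Step 3: localization.** For $K\ge1$, let
$$\mathcal B=\{b\in\mathbb R^M:\ \lambda\|b\|^2+\iota\|Sb\|^2/K\le K^2\lambda^{2r}\}.$$
For $b\in\mathcal B$, we bound the three parts of $J(\beta_*+b)-J(\beta_*)$.

*Sampling error.* Let $\Xi$ be the supremum over $\mathcal B$ of
$$(\mathcal E-\mathcal E_n)(S(\beta_*+b))-(\mathcal E-\mathcal E_n)(S\beta_*).$$
Then $\Xi\ge0$. Symmetrization, contraction and Cauchy–Schwarz give
$$\mathbb E[\Xi\mid h_M]\le2c_1K\lambda^r\sqrt{\operatorname{tr}\big(S^*S(\lambda I+\iota S^*S/K)^{-1}\big)/n}.$$
If $\iota=0$, the trace is at most $C/\lambda\le Cn\lambda$. If $\iota=1$, (17) and (18) bound it by $CKN(\lambda)\le CKn\lambda^{2r}$. Therefore $\Xi\le CK^{3/2}\lambda^{2r}$ outside a further event of probability $t/2$.

*Penalty.* The penalty changes by $\Lambda$ times
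$$\tfrac12\|b\|^2+\langle\beta_*,b\rangle+R\big(\|\beta_*+b\|-\|\beta_*\|\big).$$
We claim that the last two terms are each at least $-CK^{3/2}\lambda^{2r-1}$. If $\iota=0$, this follows from $\|b\|\le K$. If $\iota=1$, then (20) gives
$$|\langle\beta_*,b\rangle|\le\|q\|\,\|Sb\|\le CK^{3/2}\lambda^{2r-1}.$$
The last term is at least $-R\|b\|$, which suffices if $R\le C\lambda^{r-1/2}$. Otherwise $0<R\le C\|\beta_*\|$, and by convexity the last term is at least $R\langle\beta_*,b\rangle/\|\beta_*\|$. This proves the claim.

Combining these bounds with (19), we have on $\mathcal B$
$$J(\beta_*+b)-J(\beta_*)\ge G(\beta_*+b)+\frac\lambda4\|b\|^2-CK^{3/2}\lambda^{2r}. \tag{23}$$

*Risk.* If $\iota=0$, we use only $G\ge0$. If $\iota=1$, then $|\Delta_{\beta_*+b}(x)|\le CK\max\{\|h_M(x)\|,2\kappa\}$. Restricting the expectation in (22) to $\{\|h_M(X)\|\le2\kappa\}$, and using (18) and (20), gives
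$$G(\beta_*+b)\ge\frac cK\big(\|\Delta_{\beta_*+b}\|^2-CK^2\tau_M\big)\ge\frac c{2K}\|Sb\|^2-CK\lambda^{2r}.$$

In both cases, the right side of (23) is at least $(cK^2-CK^{3/2})\lambda^{2r}$ on the boundary of $\mathcal B$. Fix $K$ so that this is positive. Convexity then gives $\hat\beta-\beta_*\in\mathcal B$. Since $J(\hat\beta)\le J(\beta_*)$, (23) yields $G(\hat\beta)\le CK^{3/2}\lambda^{2r}$. If $\iota=1$, (20) also gives $\|\hat f-f\|\le(K^{3/2}+C)\lambda^r$. Substituting $\lambda$ proves Theorems 4 and 5(i).

**Step 4: choosing $R$.** By strong convexity, changing one record moves $\hat f_\lambda$ by at most $2c_1\kappa/(n\lambda)$ in $\mathcal H_k$. So the value $R$ in Theorem 5(ii) is $\epsilon$-DP with respect to the second sample. For each fixed $R$, Algorithm 1 is $(\epsilon,\delta)$-DP with respect to the first. The samples are disjoint, so the whole procedure is $(\epsilon,\delta)$-DP.

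Steps 2 and 3 also apply to $\hat f_\lambda$. Replace $\mathbb R^M$ by $\mathcal H_k$ and $h_M(x)$ by $k(x,\cdot)$, and take $\Lambda=\lambda$ and $R=0$. Then $SS^*=L$, so (17)–(19) are trivial. With $\beta_*=S^*L_\lambda^{-1}f$, we obtain (21) and
$$\|\hat f_\lambda-\beta_*\|_{\mathcal H_k}=O_P(\lambda^{r-1/2}).$$
The Laplace scale is at most $C\lambda^{r-1/2}$ by the choice of $\lambda$. Hence, with probability at least $1-t/2$, the selected $R$ is within a constant factor of $\|f\|_{\mathcal H_k}+\lambda^{r-1/2}$. Applying part (i) conditionally on $R$ proves part (ii). ∎

## References

- Arora, R., Bassily, R., Guzmán, C., Menart, M. and Ullah, E. (2022). Differentially private generalized linear models revisited. *NeurIPS*.
- Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.
- Bartlett, P., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics* 33.
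- Blocki, J., Blum, A., Datta, A. and Sheffet, O. (2012). The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*.
- Chaudhuri, K., Monteleoni, C. and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR* 12.
- Cortild, D. and Cartis, C. (2026). Quadratic objective perturbation: curvature-based differential privacy. arXiv:2605.05905.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review* 53.
- Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. *JMLR* 14.
- Hu, Y., Düngler, J., Schölkopf, B. and Sanyal, A. (2026). LoRA and privacy: when random projections help (and when they don't). arXiv:2601.21719.
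- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C. and Gabriel, F. (2020). Implicit regularization of random feature models. *ICML*.
- Kenthapadi, K., Korolova, A., Mironov, I. and Mishra, N. (2013). Privacy via the Johnson–Lindenstrauss transform. *Journal of Privacy and Confidentiality* 5.
- Kifer, D., Smith, A. and Thakurta, A. (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.
- Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28.
- Lee, B., Park, C. and Ahn, J. (2025). Optimal differentially private kernel learning with random projection. arXiv:2507.17544.
- Lev, O., Shenfeld, M., Srinivasan, V., Ligett, K. and Wilson, A. (2026). Near-optimal private linear regression via iterative Hessian mixing. arXiv:2601.07545.
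- Maciazek, T. (2026). Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.
- Maillard, O.-A. and Munos, R. (2012). Linear regression with random projections. *JMLR* 13.
- Redberg, R., Koskela, A. and Wang, Y.-X. (2023). Improving the privacy and practicality of objective perturbation for differentially private linear learners. *NeurIPS*.
- Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. *NeurIPS*.
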